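# Robust approximate symbolic models without feedback: a Lie-algebraic criterion and the generic input amplitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller synthesized on a discrete abstraction of an unstable plant is normally refined through a feedback interface. We ask when the feedback can be removed, so that one input signal keeps the plant near the abstract trajectory for all time and all small disturbances. We consider control-affine systems with known smooth input vector fields, additive disturbances, a compact workspace, and an input bound that may depend on the precision. Firstly, for analytic bracket-generating input fields, exponentially stable refinements of this kind exist for every drift and every precision if and only if some field in their Lie algebra has an equilibrium with Hurwitz Jacobian. Secondly, they exist for a residual set of smooth input fields with $m\ge2$ inputs and $n\ge2$ states, and for these even the initial state need not be measured. Thirdly, for the same residual set and on an open dense set of states, precision $\varepsilon$ is attained with amplitude $O(\varepsilon^{-k})$, and this order is necessary at every exponentially unstable equilibrium in that set. The integer $k$ depends only on $m$ and $n$, and equals $\log_2\log_m n+O(1)$ for $n\ge m$. For a sparse sequence of dimensions $n$, we prove sufficiency only with the exponent $k+1$. Two examples illustrate the results.

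## 1 Introduction

Symbolic control replaces a continuous plant by a discrete abstraction, solves a logical specification on the abstraction, and refines the solution to the plant [19]. How much the refined controller must measure depends on the plant. For incrementally stable systems, the abstract inputs can be applied in open loop [14]. Without that property, existing methods measure either the cell that contains the state [15, 22] or the state itself, which is passed to a control interface [8, 18]. Recent constructions of interfaces for nonlinear systems also start from a stabilizing feedback [13], and necessary conditions for such feedback are given in [20].

Yu and Dimarogonas [21] use an interface to connect an uncertain continuous-time system with a deterministic state-space abstraction. Their robust approximate simulation relation [21, Definition 3.4] has a notable order of quantifiers: *for every abstract input there is a concrete input signal that works for every small disturbance.* Their proof generates the input by feedback, so the signal it produces depends on the disturbance. Taken literally, the definition asks for much more, namely symbolic control of an uncertain system with no measurement after the initial time.

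For unstable linear systems this is impossible, and one might expect it to force incremental stability in general. This paper shows that it does not, and determines what it costs. The main contributions are as follows.

i) We construct a sensorless interface, which adds to the abstract input a waveform selected by the abstract state. For analytic bracket-generating input fields, we prove that exponentially stable sensorless refinement is possible for every drift and precision exactly when one field of their Lie algebra has one hyperbolic sink (Theorems 3.1 and 3.2).

ii) We bound the required input amplitude from above and, at unstable equilibria, from below. Both bounds are governed by the nesting depth of Lie brackets rather than their length (Theorems 3.1, 3.3 and 3.4).

iii) For generic input fields with $m,n\ge2$, we prove that sensorless interfaces exist on every compact workspace, and that a preliminary open-loop input removes the need to know the initial state. On an open dense set of states the two amplitude bounds have the same order, except in a sparse sequence of dimensions where their exponents differ by one (Theorem 4.1).

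Stabilization by open-loop oscillation is the subject of vibrational control [11, 4, 5], and is related to stabilization by noise [3] and to sensorless manipulation [7]. Producing Lie brackets by fast inputs is also classical [17, 10]. Generic controllability goes back to Lobry [23], and Lie-algebraic methods for steering many states with one input are developed in [2]. We use these ideas, together with a commutator recursion like that of the Solovay–Kitaev algorithm [6].

To our knowledge, the criterion and the amplitude law are new. In the usual scaling, a bracket of length $\ell$ with ripple $\varepsilon$ costs amplitude $\varepsilon^{-(\ell-1)}$. Bracket length also governs motion planning when errors are measured in the sub-Riemannian distance [9]. Since spanning $\mathbb R^n$ requires $\ell\ge\log_m(n/2)$, that scaling gives an exponent at least logarithmic in $n$. For the Euclidean error used in symbolic control, the generic exponent turns out to be doubly logarithmic.

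Section 2 gives notation and preliminaries. Section 3 contains the interface, the criterion, the lower bound and the symbolic models. Section 4 treats generic systems, Section 5 gives two examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. Signals are measurable, and $\|\cdot\|_\infty$ is the essential supremum. The closed ball with center $a$ and radius $r$ is $B(a,r)$. The Lie bracket is $[g,h]=Dh\,g-Dg\,h$, and $\mathrm{ad}_gh=[g,h]$. A matrix is Hurwitz if all its eigenvalues have negative real part. The $j$-th symmetric power of a vector space $W$ is $S^jW$.

Smooth vector fields carry the topology of uniform convergence of all derivatives on compact sets. A residual set is one that contains a countable intersection of open dense sets; such a set is dense.

As in [21], $Q_\eta$ is a nearest-point quantizer onto the lattice $(2\eta/\sqrt n)\mathbb Z^n$, so that $\|x-Q_\eta(x)\|\le\eta$.

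### 2.2 System properties

The concrete system is

$$\Sigma:\quad \dot x=f_0(t,x)+\sum_{i=1}^m u_if_i(x)+w,\qquad x,w\in\mathbb R^n,\quad u\in U\subset\mathbb R^m. \tag{1}$$

The input fields $f_1,\dots,f_m$ are smooth. The drift $f_0$ is measurable in $t$, and is bounded and Lipschitz in $x$ on compact sets, uniformly in $t$. Solutions are written $x(t;x_0,u,w)$. We take the state as output; upper bounds then pass to any Lipschitz output.

Given a compact workspace $K\subset\mathbb R^n$ and a compact set $V\subset\mathbb R^m$, the abstract system is

$$\Sigma':\quad \xi=Q_\eta(z),\qquad \dot z=f_0(t,z)+\sum_{i=1}^m v_if_i(z),\qquad v\in V. \tag{2}$$

An *abstract trajectory* is a solution of (2) with $z(t)\in K$ for all $t\ge0$.

**Definition 2.1.** The spaces of brackets of *depth* at most $j$ are

$$\mathcal D_{-1}=\{0\},\qquad \mathcal D_0=\operatorname{span}_{\mathbb R}\{f_1,\dots,f_m\},\qquad \mathcal D_{j+1}=\mathcal D_j+[\mathcal D_j,\mathcal D_j]\quad(j\ge0).$$

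These are finite-dimensional real vector spaces, and they do not involve the drift. Their union $\mathcal D_\infty$ is the Lie algebra generated by the input fields. We write $\mathcal D_j(a)=\{g(a):g\in\mathcal D_j\}$. The input fields are *bracket generating* if $\mathcal D_\infty(a)=\mathbb R^n$ for all $a$.

A bracket of depth $j$ can have length up to $2^j$.

We use the following standard facts.

- **(F1)** The orbits of a family of analytic vector fields are immersed submanifolds, whose tangent spaces are the values of the generated Lie algebra. A bracket-generating family on a connected manifold has one orbit [12, 1].
- **(F2)** A finite-dimensional real Lie algebra is the sum of a semisimple subalgebra and its radical. In a finite-dimensional irreducible complex representation, the former acts with zero trace and the latter by scalars (the theorems of Levi and Lie).
- **(F3)** Let $\mathfrak U_j$ be the span of products of at most $j$ elements of a Lie algebra $\mathfrak L$ in its enveloping algebra. Then $\mathfrak U_j/\mathfrak U_{j-1}=S^j\mathfrak L$. The enveloping algebra of a free Lie algebra is the free associative algebra [16].
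- **(F4)** If $h_a$ are linearly independent linear forms and $P_a$ are polynomials with $\sum_aP_ah_a=0$, then $P_a=\sum_bQ_{ab}h_b$ for some polynomials $Q_{ab}=-Q_{ba}$ (exactness of the Koszul complex).

## 3 Main results

### 3.1 Sensorless control interfaces

**Definition 3.1.** A *sensorless interface* is a rule $u(t)=v(t)+\nu(t)$ in which $\nu(t)$ is determined by $t$ and the abstract states $\xi(s)$, $s\le t$.

**Definition 3.2.** A bounded input signal $u$ is an *$\varepsilon$-refinement* of an abstract trajectory $z$ if there are $x_0$ and $\delta>0$ such that

$$\|x(t;x_0,u,w)-z(t)\|\le\varepsilon\qquad\text{for all }t\ge0\text{ and all }\|w\|_\infty<\delta .$$

It is *stable* if, in addition, there are $C,\lambda>0$ such that, for all $t\ge0$ and all $x_0'$ near $x_0$,

$$\|x(t;x_0',u,0)-x(t;x_0,u,0)\|\le Ce^{-\lambda t}\|x_0'-x_0\|.$$

**Definition 3.3.** Condition $(S_k)$ holds at $a\in\mathbb R^n$ if $\mathcal D_k(a)=\mathbb R^n$ and there are $g_1,\dots,g_r\in\mathcal D_k$, all vanishing at $a$, such that

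$$\big\|e^{Dg_r(a)}\cdots e^{Dg_1(a)}\big\|<1 .$$

The interface is built from *words*. A word is a finite sequence of flows $\exp(s_1f_{i_1}),\dots,\exp(s_qf_{i_q})$ of input fields, with $s_j\in\mathbb R$, performed in this order. Its *length* is $\sum_j|s_j|$ and its *end map* is the composition of the flows. Stopping at any intermediate moment gives a *partial map*.

A word of length $\ell$ can be played in time $\tau$ by a piecewise constant input of norm $\ell/\tau$. Running a word backwards gives a word of the same length whose end map is the exact inverse.

In the next lemma, $O(N^{-a})$ denotes a map whose derivatives of each order, including order zero, are bounded by a constant times $N^{-a}$.

**Lemma 3.1.** *Suppose the input fields have compact support. For $g\in\mathcal D_k$ and every large integer $N$, there is a word of length at most $CN^{k-1}$ whose partial maps are $\mathrm{id}+O(N^{-1})$ and whose end map is*

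$$\mathrm{id}+N^{-1}g+O(N^{-2}).$$

*The bounds are uniform for $g$ in bounded subsets of $\mathcal D_k$.*

**Proof:** Concatenating a bounded number of such words gives a word for the sum of their fields. For $k=0$ we therefore use the flows $\exp(c_if_i/N)$.

For the induction step it suffices to treat $[g,h]$, with $g,h$ in a bounded subset of $\mathcal D_k$. Write the end maps of their words as $P=\mathrm{id}+p/N$ and $Q=\mathrm{id}+q/N$, where $p=g+O(N^{-1})$ and $q=h+O(N^{-1})$. Taylor's formula gives

$$Q\circ P-P\circ Q=N^{-2}[p,q]+O(N^{-3})=N^{-2}[g,h]+O(N^{-3}).$$

Since $(P\circ Q)^{-1}=\mathrm{id}+O(N^{-1})$, it follows that

$$R:=(P\circ Q)^{-1}\circ Q\circ P=\mathrm{id}+N^{-2}[g,h]+O(N^{-3}).$$

The map $R$ is the end map of a word of length at most $4CN^{k-1}$, with partial maps $\mathrm{id}+O(N^{-1})$. Repeat this word $N$ times.

By the chain rule and the discrete Gronwall inequality, the derivatives of each positive order of $R^l$ are bounded uniformly for $l\le N$. The identity

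$$R^l-\mathrm{id}=\sum_{i<l}(R-\mathrm{id})\circ R^i$$

then gives $R^l=\mathrm{id}+O(N^{-1})$. Substituting this back into the identity gives $R^N=\mathrm{id}+N^{-1}[g,h]+O(N^{-2})$. The total length is at most $4CN^k$. $\square$

**Theorem 3.1.** *Suppose $(S_k)$ holds at every point of $K$. For every drift and every compact $V$, there are $C,\rho>0$ with the following property. For each $\eta\in(0,\rho]$ there is a sensorless interface with*

$$\|\nu\|_\infty\le C\eta^{-k} \tag{3}$$

*such that, for every abstract trajectory, every solution with $\|x(0)-z(0)\|\le\rho$ and $\|w\|_\infty\le\rho$ satisfies*

$$\|x(t)-z(t)\|\le C\big(e^{-t}\|x(0)-z(0)\|+\eta+\|w\|_\infty\big),\qquad t\ge0. \tag{4}$$

*Any two such solutions satisfy*

$$\|x(t)-x'(t)\|\le C\big(e^{-t}\|x(0)-x'(0)\|+\|w-w'\|_\infty\big),\qquad t\ge0. \tag{5}$$

**Proof:** All solutions considered will stay within distance one of $K$. We may therefore cut off the vector fields outside a larger bounded set and apply Lemma 3.1.

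*Step 1: local data.* For $a\in K$, take $g_1,\dots,g_r$ from $(S_k)$ and put $G_l=Dg_l(a)$. By repeating the sequence, assume $\|e^{G_r}\cdots e^{G_1}\|\le1/4$. Set

$$\kappa=\exp\sum_l\|G_l\|,\qquad \delta=\frac{\log2}{r\kappa^2}.$$

Since $\mathcal D_k(a)=\mathbb R^n$, there are fields $g_l^\zeta\in\mathcal D_k$, depending smoothly on $\zeta$ near $a$, with $g_l^a=g_l$ and $g_l^\zeta(\zeta)=0$. Choose $R_a\in(0,1/3]$ such that

$$\|Dg_l^\zeta(x)-G_l\|\le\delta/2\qquad\text{for }x,\zeta\in B(a,3R_a). \tag{6}$$

Cover $K$ by finitely many balls $B(a,R_a)$, and let $R_*$ be the smallest of their radii.

*Step 2: the interface.* Let $N=\lceil1/\eta\rceil$. Divide time into rounds of length $T\le\log2$, where $T$ will be chosen independently of $\eta$. At the start of a round, select a center $a$ with $\|\xi-a\|\le2R_a$. Such a center exists when $\eta\le R_*$.

Divide the round into $r$ blocks, each of $N$ slots of duration $\tau=T/(rN)$. In a slot $[t_j,t_{j+1}]$ of block $l$, let $\nu$ play the word of Lemma 3.1 for the field $g_l^{\xi(t_j)}$. This gives (3).

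*Step 3: one slot.* Below, $c$ denotes constants independent of $\eta$, $T$ and the trajectories, and disturbances have norm at most one. Put $b=f_0+\sum_iv_if_i$. Let $\Psi_t$ be the partial map at time $t$ of the word being played, and write $x=\Psi_t(y)$. Then $y(t_j)=x(t_j)$ and

$$\dot y=D\Psi_t(y)^{-1}\big(b(t,\Psi_t(y))+w\big). \tag{7}$$

The right-hand side is bounded by $c$, is $c$-Lipschitz in $y$, and differs from $b(t,y)$ by at most $c(\eta+\|w\|_\infty)$.

We prove (4) and (5) together. For (4), set $E=x-z$, $y'=z$ and $\mu=\eta+\|w\|_\infty$. For (5), set $E=x-x'$, $y'=\Psi_t^{-1}(x')$ and $\mu=\|w-w'\|_\infty$. With $E_j=E(t_j)$, Gronwall's inequality gives, throughout the slot,

$$\|y(t)-y'(t)-E_j\|\le c\tau(\|E_j\|+\mu),\qquad \|E(t)\|\le c(\|E_j\|+\mu). \tag{8}$$

Assume for now that the concrete solutions are within $R_*/2$ of $z$ at time $t_j$. For small $T$ and $\eta$, the points $\xi(t_j)$, $y(t)$ and $y'(t)$ then lie in $B(a,3R_a)$. On this ball, (6) shows that the end map $P$ of the word satisfies

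$$\|DP-e^{G_l/N}\|\le\frac{\delta}{2N}+\frac{c}{N^2}.$$

The field being played vanishes at $\xi(t_j)$, which is within $c\eta$ of $z(t_{j+1})$. Hence $\|P(z(t_{j+1}))-z(t_{j+1})\|\le c\eta/N$.

Fix $T$ small and take $\eta$ small, so that $c(T+\eta)\le\delta/2$ for each of the finitely many centers. The last two estimates and (8) yield, in both cases,

$$\|E_{j+1}-e^{G_l/N}E_j\|\le\frac\delta N\|E_j\|+\frac cN\mu . \tag{9}$$

*Step 4: one round.* Number the slots of the round from zero, and let $\Pi_j$ be the ordered product of the first $j$ matrices $e^{G_l/N}$. Then $\|\Pi_j^{\pm1}\|\le\kappa$ and $\|\Pi_{rN}\|\le1/4$. By (9),

$$\|\Pi_{j+1}^{-1}E_{j+1}\|\le(1+\kappa^2\delta/N)\|\Pi_j^{-1}E_j\|+c\mu/N .$$

Thus $\|\Pi_j^{-1}E_j\|\le2\|E_0\|+c\mu$ for $j\le rN$. It follows that

$$\|E_j\|\le c(\|E_0\|+\mu),\qquad \|E_{rN}\|\le\tfrac12\|E_0\|+c\mu .$$

Iterate over the rounds, first with $E=x-z$. For small $\rho$, induction over the slots shows that the error stays below $R_*/2$, which justifies the assumption in Step 3. Since $2^{-t/T}\le e^{-t}$, (4) and (5) follow. $\square$

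**Remark 3.1.** Estimate (4) is the $\eta$-CGPS estimate of [21] on the workspace $K$, with linear gains. The interface does not use the concrete state. Its waveforms depend on the drift only through a bound and a Lipschitz constant.

For analytic systems the condition can be checked at a single point, and it is also necessary.

**Theorem 3.2.** *Let the input fields be analytic and bracket generating on $\mathbb R^n$. The following are equivalent.*

*i) Some $g\in\mathcal D_\infty$ has a zero at which $Dg$ is Hurwitz.*

*ii) For every compact $K$ there is $k$ such that $(S_k)$ holds on $K$.*

*iii) For every drift, all compact $K,V$ and every $\varepsilon>0$, every abstract trajectory has a stable $\varepsilon$-refinement.*

*iv) For $f_0=0$, some constant trajectory has a stable $\varepsilon$-refinement for every $\varepsilon>0$.*

**Proof:** Define the matrix Lie algebra

$$\mathfrak h_x=\{Dg(x):g\in\mathcal D_\infty,\ g(x)=0\}.$$

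Lift each field to $\mathbb R^n\times GL_n$ by $\hat g(x,Y)=(g(x),Dg(x)Y)$. Lifting preserves brackets. Fix $a$, and let $\mathcal O$ be the orbit of $(a,I)$ under the lifted input fields. By (F1), the projection $\mathcal O\to\mathbb R^n$ is a surjective submersion, and the kernel of its differential at $(x,Y)$ is $\{0\}\times\mathfrak h_xY$.

A composition of lifted flows has the form $(x,Y)\mapsto(\phi(x),D\phi(x)Y)$ and preserves $\mathcal O$. Applying its differential to this kernel at $(a,I)$ gives

$$\mathfrak h_xY=Y\mathfrak h_a\qquad\text{for all }(x,Y)\in\mathcal O. \tag{10}$$

Assume i). By (10), every $\mathfrak h_x$ contains a Hurwitz matrix. Taking a large multiple of it shows that at each point $(S_k)$ holds for some $k$. The condition persists at nearby points, by the fields $g_l^\zeta$ of Step 1 above, and it persists when $k$ increases. Compactness gives ii).

Theorem 3.1 shows that ii) implies iii), and iv) is a special case of iii).

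Assume iv) for the constant trajectory $a$. Choose a smooth section $x\mapsto(x,S(x))$ of $\mathcal O$ near $a$. The vectors $(f_i,Df_i\,S)$ and $(f_i,\partial_{f_i}S)$ are both tangent to $\mathcal O$. By (10),

$$M_i(x):=S^{-1}\big(Df_i\,S-\partial_{f_i}S\big)\in\mathfrak h_a .$$

Take a stable refinement whose undisturbed solution $x(t)$ stays in the domain of $S$. Its variational matrix $Y(t)=\partial x(t)/\partial x_0$ tends to zero. Hence $Z(t)=S(x(t))^{-1}Y(t)S(x_0)$ also tends to zero, and

$$\dot Z=M(t)Z,\qquad Z(0)=I,\qquad M(t)=\sum_iu_i(t)M_i(x(t))\in\mathfrak h_a .$$

Choose $t_1$ with $\|Z(t_1)\|<1$, and put $\bar M=\int_0^{t_1}M(t)\,dt\in\mathfrak h_a$. On each composition factor of the $\mathfrak h_a$-module $\mathbb C^n$, the determinant of $Z(t_1)$ has modulus less than one. By Liouville's formula, the trace of $\bar M$ on that factor has negative real part.

By (F2), the radical component of $\bar M$ acts on each factor as a scalar with negative real part. It is therefore a Hurwitz element of $\mathfrak h_a$, which proves i). $\square$

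### 3.2 The necessary input amplitude

The lower bound rests on a coframe that the input fields almost preserve. For a matrix function $S$, let

$$\mathcal L_gS=\partial_gS+S\,Dg$$

be the Lie derivative of its rows, viewed as one-forms. It satisfies $\mathcal L_{[g,h]}=\mathcal L_g\mathcal L_h-\mathcal L_h\mathcal L_g$.

**Lemma 3.2.** *Let $k\ge0$, and suppose no nonzero field in $\mathcal D_{k-1}$ vanishes at the origin. Then there is a polynomial matrix $S$ with $S(0)=I$ and $\|\mathcal L_{f_i}S(x)\|\le c\|x\|^k$ near the origin, for $i=1,\dots,m$.*

**Proof:** For $s=0,\dots,k$ we construct $S_s$, with $S_s(0)=I$, such that $\mathcal L_gS_s$ has no Taylor terms of degree below $s$ for any $g\in\mathcal D_{k-s}$. Take $S_0=I$.

Suppose $S_s$ is given and $s<k$. Let $g_1,\dots,g_q$ be a basis of $\mathcal D_{k-s-1}$. Their values at the origin are independent, so we may use them as the first $q$ coordinate directions. Let $B_i$ be the Taylor term of degree $s$ of $\mathcal L_{g_i}S_s$.

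Since $[g_i,g_j]\in\mathcal D_{k-s}$, the term of degree $s-1$ of $\mathcal L_{[g_i,g_j]}S_s$ is zero. This means $\partial_iB_j=\partial_jB_i$, an identity that is trivial when $s=0$. The Poincaré lemma in the first $q$ variables gives a homogeneous polynomial matrix $R$ of degree $s+1$ with $\partial_iR=B_i$ for $i\le q$.

Then $S_{s+1}=S_s-R$ has the required property. Finally, take $S=S_k$. $\square$

**Theorem 3.3.** *Let $f_0$ be smooth and time-invariant. Suppose $b=f_0+\sum_i\bar v_if_i$ vanishes at $a$, and $A=Db(a)$ has an eigenvalue with positive real part. Suppose no nonzero field in $\mathcal D_{k-1}$ vanishes at $a$. Then there is $c>0$ such that, for all small $\varepsilon$, every $\varepsilon$-refinement of the constant trajectory $a$ satisfies*

$$\|u-\bar v\|_\infty\ge c\,\varepsilon^{-k}.$$

*If the input fields commute and are independent at $a$, then no $\varepsilon$-refinement exists for small $\varepsilon$.*

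The refinement need not be stable, and its disturbance tolerance $\delta$ may be arbitrarily small.

**Proof:** Take $a=0$. Split $\mathbb R^n=W^+\oplus W^-$ into the spectral subspaces of $A$ for eigenvalues with positive and nonpositive real part. Choose $\gamma>0$ and an inner product that makes the splitting orthogonal and satisfies

$$\langle A\zeta,\zeta\rangle\ge2\gamma\|\zeta\|^2\ \text{ on }W^+,\qquad \langle A\zeta,\zeta\rangle\le\gamma\|\zeta\|^2\ \text{ on }W^-.$$

We use this inner product for the rest of the proof, which only changes constants.

Let $u$ be an $\varepsilon$-refinement, with undisturbed solution $\bar x$. For $s$ in a small ball $B\subset W^+$ about zero, the curve $\bar x(t)+ts$, $0\le t\le1$, solves (1) with a disturbance of norm less than $\delta$. Continue it with zero disturbance. This gives solutions $x_s$ that stay $\varepsilon$-close to the origin and satisfy $x_s(1)=\bar x(1)+s$.

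Take $S$ from Lemma 3.2. For a unit vector $y\in W^+$ and $t\ge1$, put $\zeta=S(x_s)(\partial x_s/\partial s)y$. Then

$$\dot\zeta=\Big(\mathcal L_bS+\sum_i(u_i-\bar v_i)\mathcal L_{f_i}S\Big)S^{-1}\zeta=(A+\Delta(t))\zeta,$$

where

$$\|\Delta\|\le c_1\big(\varepsilon+\|u-\bar v\|_\infty\varepsilon^k\big). \tag{11}$$

Suppose the right-hand side of (11) is at most $\gamma/2$. The form $q=\|\zeta^+\|^2-\|\zeta^-\|^2$ then satisfies

$$\dot q\ge4\gamma\|\zeta^+\|^2-2\gamma\|\zeta^-\|^2-\gamma\|\zeta\|^2=3\gamma q .$$

For small $\varepsilon$ we have $\|S^{\pm1}-I\|\le1/4$ along all these solutions, so $q(1)\ge1/2$. Thus $q$ stays positive and grows exponentially. Positivity gives $\|\zeta\|\le\sqrt2\|\zeta^+\|$, and therefore $\|(S^{-1}\zeta)^+\|\ge\sqrt q/2$.

It follows that the smallest singular value of the derivative of $s\mapsto x_s(t)^+$ tends to infinity with $t$, uniformly on $B$. So does the norm of the gradient of any fixed coordinate of this map. Following the normalized gradient from the center of $B$, for a time equal to its radius, shows that the oscillation of that coordinate on $B$ tends to infinity. This contradicts the boundedness of the solutions.

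Hence the right-hand side of (11) exceeds $\gamma/2$, which proves the first claim.

If the input fields commute and are independent, take for $S$ the Jacobian of local coordinates that make them constant, normalized by $S(0)=I$. Then $\mathcal L_{f_i}S=0$, and the input disappears from (11). The contradiction now applies to every bounded input. $\square$

### 3.3 Construction of symbolic models

We now state the relation of [21, Definition 3.4], for trajectories in $K$, with its literal order of quantifiers.

**Definition 3.4.** The system $\Sigma$ *sensorlessly simulates* $\Sigma'$ with parameters $(\varepsilon,\tilde\varepsilon)$ if the following holds. For every abstract trajectory and every $x_0$ with $\|x_0-\xi(0)\|\le\eta$, there is one input signal $u$ with values in $U$ such that

$$\|x(t;x_0,u,w)-\xi(t)\|\le\varepsilon\qquad\text{for all }t\ge0\text{ and all }\|w\|_\infty<\tilde\varepsilon .$$

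**Theorem 3.4.** *In each of the following statements, there are constants $c,C>0$ for which the conclusion holds for all small $\varepsilon$.*

*i) Suppose $(S_k)$ holds on $K$. If $U\supset B(0,C\varepsilon^{-k})$ and $\eta=c\varepsilon$, then $\Sigma$ sensorlessly simulates $\Sigma'$ with parameters $(\varepsilon,c\varepsilon)$.*

*ii) Suppose the hypotheses of Theorem 3.3 hold with $a\in K$ and $\bar v\in V$. If $\Sigma$ sensorlessly simulates $\Sigma'$ with parameters $(\varepsilon,\tilde\varepsilon)$ for some $\eta\le\varepsilon$ and $\tilde\varepsilon>0$, then $\sup_{u\in U}\|u-\bar v\|\ge c\varepsilon^{-k}$.*

**Proof:** For i), let $C_0$ be the constant of Theorem 3.1. Since $\|x_0-z(0)\|\le2\eta$, (4) gives

$$\|x-\xi\|\le C_0(3\eta+\|w\|_\infty)+\eta .$$

Take $c=1/(4C_0+1)$. By (3) and compactness of $V$, the input lies in $U$ when $C$ is large.

For ii), we may assume that $U$ is bounded. The input assigned to the constant trajectory $a$ is a $2\varepsilon$-refinement, so Theorem 3.3 applies. $\square$

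**Remark 3.2.** Under i), an abstract plan that avoids obstacles and visits targets with margin $\varepsilon$ can be executed indefinitely without measurements. If $f_0=0$, rescaling time shows that any $U$ containing a neighborhood of zero suffices, provided $V$ and $\tilde\varepsilon$ are multiplied by a factor of order $\varepsilon^k$.

**Remark 3.3.** The robustness is with respect to additive disturbances. Errors in the input fields are multiplied by the input amplitude, so they are covered only when that product is below $\tilde\varepsilon$. The inputs also switch faster as $\varepsilon$ decreases.

## 4 Generic nonlinear systems

Let $\mathfrak L$ be the free real Lie algebra on $X_1,\dots,X_m$. Define $\mathfrak D_j\subset\mathfrak L$ as in Definition 2.1, and put

$$d_j=\dim\mathfrak D_j,\qquad k(m,n)=\min\{j\ge0:d_j>n\}. \tag{12}$$

Thus $d_0=m$ and $d_1=m(m+1)/2$. For $m=2$ the sequence begins $2,3,5,11$.

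**Theorem 4.1.** *Let $m,n\ge2$ and $k=k(m,n)$. For a residual set of smooth input fields $(f_1,\dots,f_m)$ on $\mathbb R^n$, the following statements hold.*

*i) Condition $(S_{k_1})$ holds at every point of $\mathbb R^n$, for some $k_1\le130(1+\log_2\log_2n)$.*

*ii) There is an open dense set $\Omega\subset\mathbb R^n$ such that no nonzero field in $\mathcal D_{k-1}$ vanishes at any point of $\Omega$. On $\Omega$, condition $(S_k)$ holds if $n\ne d_k-1$, and $(S_{k+1})$ holds if $n=d_k-1$.*

*iii) For every drift, compact $K$, point $a\in K$ and $\rho>0$, one bounded input on a finite time interval takes every initial state in $K$ into $B(a,\rho)$, under every disturbance with $\|w\|_\infty\le1$.*

By i) and Theorem 3.4, a generic system with a sufficiently large input set sensorlessly simulates its abstraction on any compact workspace, whatever its drift. By ii), for $K\subset\Omega$ and $n\ne d_k-1$, amplitude of order $\varepsilon^{-k}$ is sufficient. It is also necessary as soon as a smooth time-invariant drift gives the abstraction an exponentially unstable equilibrium. By iii), a preliminary input, independent of $\varepsilon$, brings an unknown initial state in $K$ into the region where Theorem 3.1 applies.

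**Remark 4.1.** For $n\ge m$,

$$\log_2\log_mn<k(m,n)\le\lceil\log_2\log_mn\rceil+4 .$$

Indeed, $d_{j+1}\le d_j^2$, so $d_j\le m^{2^j}$. Conversely, $\mathfrak D_4$ contains the homogeneous part of $\mathfrak L$ of degree five, which has dimension $(m^5-m)/5\ge3m$ [16]. The pairwise brackets of $q\ge3$ independent homogeneous elements of equal degree are independent in the tensor algebra, and there are $\binom q2\ge q^2/3$ of them. Hence $d_{j+4}\ge3m^{2^j}$.

The proof of Theorem 4.1 rests on two lemmas, which describe how a bracket of depth $j$ depends on the Taylor coefficients of the input fields.

In the free associative algebra, each $g\in\mathfrak L$ has a unique expression $g=\sum_iP_i(g)X_i$, and

$$P_i([g,h])=gP_i(h)-hP_i(g).$$

For $g\in\mathfrak D_j$, induction shows that $P_i(g)$ is a combination of products of at most $j$ elements of $\mathfrak D_{j-1}$. By (F3), the classes of these coefficients modulo $\mathfrak U_{j-1}$ define a *symbol* $\sigma_j(g)\in(S^j\mathfrak D_{j-1})^m$. It is linear in $g$, vanishes on $\mathfrak D_{j-1}$, and satisfies

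$$\sigma_{j+1}([g,h])=g\,\sigma_j(h)-h\,\sigma_j(g),\qquad g,h\in\mathfrak D_j. \tag{13}$$

**Lemma 4.1.** *The kernel of $\sigma_j$ is $\mathfrak D_{j-1}$.*

**Proof:** The case $j=0$ is clear. We claim that

$$\mathfrak L\cap\mathfrak U_s\mathfrak D_l\subset\mathfrak U_{s-1}\mathfrak D_{l+1}\qquad(s\ge1). \tag{14}$$

Write $g\in\mathfrak L$ as $\sum_aP_ah_a$, with $P_a\in\mathfrak U_s$ and $(h_a)$ a basis of $\mathfrak D_l$. Since $g\in\mathfrak U_1$, its class in $S^{s+1}\mathfrak L$ is zero. By (F3) and (F4), there are $Q_{ab}=-Q_{ba}\in\mathfrak U_{s-1}$ with $R_a:=P_a-\sum_bQ_{ab}h_b\in\mathfrak U_{s-1}$. Then

$$g=\sum_{a<b}Q_{ab}[h_b,h_a]+\sum_aR_ah_a,$$

which proves (14).

If $j\ge1$ and $\sigma_j(g)=0$, then $g\in\mathfrak U_{j-1}\mathfrak D_0$. Applying (14) $j-1$ times gives $g\in\mathfrak D_{j-1}$. $\square$

For a tuple $f=(f_1,\dots,f_m)$, let $g^f$ be the vector field obtained from $g\in\mathfrak L$ by substituting $f_i$ for $X_i$. We call $g\mapsto g^f(0)$ *evaluation*. Applying evaluation to each factor of $\sigma_j(g)$ gives $\sigma_j^f(g)\in(S^j\mathbb R^n)^m$.

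View elements of $S^j\mathbb R^n$ as differential operators with constant coefficients. For $\sigma\in(S^j\mathbb R^n)^m$ and a tuple $p$ of vector fields, let $\langle\sigma,p\rangle$ be the sum over $i$ of the $i$-th component of $\sigma$ applied to $p_i$.

**Lemma 4.2.** *Let $g\in\mathfrak D_j$, and let $p$ be a tuple of homogeneous polynomial fields of degree $s\ge j$. Then*

$$g^{f+p}-g^f=\langle\sigma_j^f(g),p\rangle+O(\|x\|^{s-j+1}).$$

**Proof:** This is clear for $j=0$. Suppose $j+1\le s$, and let $\delta g,\delta h$ be the changes of $g^f,h^f$ for $g,h\in\mathfrak D_j$. They vanish to order at least $s-j\ge1$. The change of the bracket is

$$[g^f,\delta h]+[\delta g,h^f]+[\delta g,\delta h]=\partial_{g^f(0)}\delta h-\partial_{h^f(0)}\delta g+O(\|x\|^{s-j}).$$

Now use (13) and linearity. $\square$

For $g\in\mathfrak D_j$, the value $g^f(0)$ is a polynomial in the $j$-jet of $f$, and $Dg^f(0)$ is a polynomial in the $(j+1)$-jet. Lemma 4.2 gives two rules.

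- **(P1)** A perturbation of degree $j$ preserves evaluation on $\mathfrak D_{j-1}$ and changes $g^f(0)$ by $\langle\sigma_j^f(g),p\rangle$.
- **(P2)** A perturbation of degree $j+1$ preserves evaluation on $\mathfrak D_j$ and changes $Dg^f(0)y$ by $\langle y\,\sigma_j^f(g),p\rangle$.

As $p$ ranges over perturbations of degree $s$, the map $\langle\cdot,p\rangle$ ranges over all linear maps $(S^s\mathbb R^n)^m\to\mathbb R^n$.

**Proof of Theorem 4.1:** We give a residual set for each statement.

*Statement i).* Call a semialgebraic set of jets at the origin *negligible* if its codimension exceeds $n$. Recall that the $p\times q$ matrices of rank less than $r\le\min(p,q)$ have codimension $(p-r+1)(q-r+1)$.

The jets with $f_1(0)=f_2(0)=0$ are negligible. We treat those with $f_1(0)\ne0$; the other case is symmetric. The values of $\mathrm{ad}_{f_1}^lf_2$, $0\le l\le3$, depend linearly and surjectively on the jet of $f_2$, as one sees by straightening $f_1$. Since $3(n-1)>n$, we have $\dim\mathcal D_3(0)\ge2$ outside a negligible set.

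Now consider the jets with $\dim\mathcal D_j(0)\ge r\ge2$, and put $j'=j+127$. Fix the jet of order $j'-1$. Choose $h_1,\dots,h_r\in\mathfrak D_j$ with independent values $y_1,\dots,y_r$, and extend these to a basis $y_1,\dots,y_n$.

The element $b=\mathrm{ad}_{X_1}^{j+1}X_2$ has nonzero symbol $\sigma=\sigma_{j+1}^f(b)$, because its second component is $f_1(0)^{j+1}$. Bracket $b$ successively with $126$ of the $h_i$, allowing repetitions. By (13), we obtain elements of $\mathfrak D_{j'}$ with symbols

$$y_1^{2\alpha_1}\cdots y_r^{2\alpha_r}\sigma,\qquad|\alpha|=63 .$$

Their number is $R=\binom{r+62}{63}\ge4r^4$. The $nR$ products of these symbols with $y_1,\dots,y_n$ are independent, since the corresponding monomials are distinct. By (P1) and (P2), the map from the Taylor coefficients of degrees $j'$ and $j'+1$ to the $1$-jets of these $R$ fields is a submersion. There are two cases.

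- If $2r^2\le n$, their values have rank at least $r^2$ outside a set of codimension $(n-r^2+1)(R-r^2+1)>n$.
- If $2r^2>n$, then $R\ge n^2+2n$. Their $1$-jets span $\mathbb R^{n+n^2}$ outside a set of codimension $R-n-n^2+1>n$.

These bounds hold for every fixed lower-order jet, and the rank conditions on $\mathcal D_j$ and $\mathcal D_{j'}$ are semialgebraic. The exceptional jets are therefore negligible.

Start with $j=3$ and $r=2$. The first case occurs at most $\log_2\log_2n$ times before the second applies. Thus there is $k_1\le130(1+\log_2\log_2n)$ such that, outside a negligible set $\mathcal B$, the fields of $\mathcal D_{k_1}$ realize every $1$-jet. In particular, they span $\mathbb R^n$, and one of them has value $0$ and Jacobian $-I$. This gives $(S_{k_1})$.

Given any $f$, let $p$ range over polynomial tuples of degree at most $k_1+1$. The map sending $(x,p)$ to the $(k_1+1)$-jet of $f+p$ at $x$ is a submersion. The preimage of $\mathcal B$ is a finite union of submanifolds of codimension greater than $n$, so its projection to the space of $p$ has measure zero. For almost every $p$, the jets of $f+p$ therefore avoid $\mathcal B$ at all points.

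Realizing every $1$-jet throughout a closed ball is an open condition on $f$, and we have shown that it is dense. Intersecting over balls of integer radius proves i).

*Statement ii).* We first construct one suitable jet. If evaluation is injective on $\mathfrak D_{j-1}$, then Lemma 4.1 shows that $\sigma_j^f$ is injective on $\mathfrak D_j/\mathfrak D_{j-1}$. By (P1), evaluation on a complement of $\mathfrak D_{j-1}$ in $\mathfrak D_j$ can then be prescribed freely. Since $d_{k-1}\le n<d_k$, induction gives $f$ for which evaluation is injective on $\mathfrak D_{k-1}$ and surjective on $\mathfrak D_k$.

Put $k'=k$ if $d_k\ge n+2$, and $k'=k+1$ otherwise. We claim that there are $g,g'\in\mathfrak D_{k'}$ with zero value and with linearly independent symbols $\sigma=\sigma^f_{k'}(g)$ and $\sigma'=\sigma^f_{k'}(g')$.

If $d_k\ge n+2$, take two independent elements of the kernel of evaluation on $\mathfrak D_k$. This kernel meets $\mathfrak D_{k-1}$ trivially, so their symbols are independent.

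If $d_k=n+1$, let $b$ span that kernel, and take $h,h'\in\mathfrak D_k$ with independent values. By (13), the brackets $[h,b]$ and $[h',b]$ have the independent symbols $h^f(0)\sigma_k^f(b)$ and $h'^f(0)\sigma_k^f(b)$. Subtracting elements of $\mathfrak D_k$ makes their values zero without changing their symbols. This proves the claim.

Let $Z=\{(y,y')\in\mathbb R^n\times\mathbb R^n:y\sigma+y'\sigma'=0\}$. In a nonzero element of $Z$, the vectors $y,y'$ are independent, since $\sigma,\sigma'$ are. A second element $(\tilde y,\tilde y')$ satisfies $y\tilde y'=\tilde yy'$ in $S^2\mathbb R^n$, so by unique factorization it is a multiple of the first. Hence $\dim Z\le1$.

By (P2), we may therefore prescribe $G=Dg^f(0)$ freely, and then prescribe $G'=Dg'^f(0)$ subject to at most one condition $G'y'=c$, with $y'\ne0$. If this condition is present, choose a basis in which $y'=(1,\dots,1)$. Take $G=\operatorname{diag}(2,4,\dots,2^n)$. Let all off-diagonal entries of $G'$ equal one, and use its diagonal to meet the condition.

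The numbers $2^i-2^j$, $i\ne j$, are distinct and nonzero. Applying polynomials in $\mathrm{ad}_G$ to $G'$ thus isolates every off-diagonal matrix unit. Since $\operatorname{tr}G\ne0$, the matrices $G,G'$ generate $\mathfrak{gl}_n$.

We have found a jet with three properties: evaluation is injective on $\mathfrak D_{k-1}$, it is surjective on $\mathfrak D_{k'}$, and the Jacobians of its kernel in $\mathfrak D_{k'}$ generate $\mathfrak{gl}_n$. Where a fixed $n\times n$ minor of evaluation is nonzero, this kernel has a basis that is rational in the jet. All three properties consequently hold wherever a certain nonzero polynomial $\Theta$ of the jet does not vanish.

They imply $(S_{k'})$. Indeed, by (F1), products of exponentials of these Jacobians fill the identity component of $GL_n$, which contains $I/2$.

Let $\Omega$ be the open set of points at which $\Theta$ does not vanish on the jet of $f$. For a residual set of $f$ it contains all rational points. This proves ii).

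*Statement iii).* We first show that, for a residual set of $f$, every smooth field can be approximated uniformly on compact sets by elements of $\mathcal D_\infty$. For a fixed target field, compact set and tolerance, approximability is an open condition on $f$. Countably many such conditions suffice, so we need only prove that each is dense.

By the proof of i), we may start from a tuple for which $f_1,f_2$ have no common zero. Cover the compact set by finitely many balls such that, on each, $\theta^Tf_1>0$ or $\theta^Tf_2>0$ for some constant unit vector $\theta$. These inequalities persist on a neighborhood $\mathcal N$ of the tuple. By a partition of unity, the target is a sum of fields supported inside these balls.

Put $q(b)=(\theta^Tb)b$. If $\chi$ is a cutoff equal to one on the support of $b$, then

$$q(b+\chi\theta)-q(b-\chi\theta)=2(I+\theta\theta^T)b .$$

The matrix $I+\theta\theta^T$ is invertible, and a finite intersection of open dense subsets of $\mathcal N$ is dense. It thus suffices to treat a target $q(b)$, with $b$ supported inside one ball, on which, say, $\alpha:=\theta^Tf_1>0$.

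Fix a large multiple $j$ of four. Put $\tilde b=\alpha^{-j-1/2}b$ and $\varphi=\omega\theta^Tx$, and replace $f_2$ by

$$\tilde f_2=f_2+\omega^{1-j}\tilde b\cos\varphi .$$

As $\omega\to\infty$, the change tends to zero in $C^{j-2}$. On the compact set,

$$X:=\omega^{-1}\mathrm{ad}_{f_1}^j\tilde f_2=\alpha^j\tilde b\cos\varphi+R_1,\qquad Y:=\omega^{-2}\mathrm{ad}_{f_1}^{j+1}\tilde f_2=-\alpha^{j+1}\tilde b\sin\varphi+R_2,$$

where $\|R_i\|\le c/\omega$ and $\|DR_i\|\le c$. Hence, uniformly on that set,

$$-\omega^{-1}[X,Y]\longrightarrow\alpha^{2j+1}q(\tilde b)=q(b),$$

because the two leading terms carry the factors $\cos^2\varphi$ and $\sin^2\varphi$. Since $j$ is arbitrarily large, density follows.

Now take $f$ in this residual set, and choose $R\ge\rho$ with $K\subset B(a,R)$. There is $g\in\mathcal D_\infty$ with $\|g(x)+x-a\|<\rho/4$ on $B(a,R+1)$. Its forward flow preserves $B(a,R)$ and maps it into $B(a,\rho/2)$ at some time $t_1$.

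Cut off the fields outside $B(a,R+2)$, apply Lemma 3.1 to $t_1g$, and repeat the word $N$ times. This is a consistent one-step approximation of the flow. For large $N$, its partial maps keep $K$ inside $B(a,R+1)$, and its end map takes $K$ into $B(a,3\rho/4)$.

Fix this word and play it in time $\tau$. By (7), the drift and the disturbance change the solution by at most a constant times $\tau$. Taking $\tau$ small proves iii). $\square$

## 5 Examples

### 5.1 Example 1

The motion planning example of [21] is

$$\dot x=Ax+u+w,\qquad A=\begin{bmatrix}0.2&0.3\\0.5&-0.5\end{bmatrix}.$$

Since $\det A<0$, the matrix has a positive eigenvalue. The difference of two solutions with the same input obeys $\dot E=AE+w-w'$. No input signal therefore refines any abstract trajectory, and the feedback used in [21] is indispensable.

Now add quadratic terms to one input field:

$$\dot x=Ax+u_1\begin{bmatrix}1\\0\end{bmatrix}+u_2\begin{bmatrix}-x_1^2/2\\1-x_1x_2\end{bmatrix}+w .$$

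The linearization at the origin is unchanged, but $[f_1,f_2]=-x$. The space $\mathcal D_1$ spans the plane at every point, because $1-x_1x_2$ and $x_2$ have no common zero. For $a\in\mathbb R^2$, the field

$$g=(1-a_1a_2)[f_1,f_2]+a_2f_2+\big(a_1-a_1^2a_2/2\big)f_1$$

satisfies

$$g(a)=0,\qquad Dg(a)=\begin{bmatrix}-1&0\\-a_2^2&-1\end{bmatrix}.$$

Thus $(S_1)$ holds everywhere. By Theorem 3.4, every abstract plan in a compact workspace can be executed without feedback, with precision $\varepsilon$, disturbances of order $\varepsilon$ and inputs of order $1/\varepsilon$. The input fields are independent at the origin, so Theorem 3.3 shows that this order is necessary for holding the state there.

### 5.2 Example 2

For generic systems with two inputs, (12) and Theorem 4.1 give the sharp amplitude on $\Omega$. It is of order $\varepsilon^{-2}$ for $n=3$, and of order $\varepsilon^{-3}$ for $5\le n\le9$.

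The unicycle, with $f_1=(\cos x_3,\sin x_3,0)$ and $f_2=(0,0,1)$, is not generic. Its Lie algebra has a basis of three pointwise independent fields, so no nonzero element has a zero. It is controllable, but by Theorem 3.2 no resting position has stable refinements at every precision.

The ability to contract volume is not sufficient either. The fields $(1,0)$, $(0,1)$ and $(x_1,-2x_2)$ span a bracket-generating Lie algebra on the plane, and the third has negative divergence. Every Jacobian in this algebra is a multiple of $\operatorname{diag}(1,-2)$, so the criterion of Theorem 3.2 fails.

## 6 Conclusion

We studied robust approximate simulation when the concrete input must be chosen independently of the disturbance. For analytic bracket-generating input fields, stable refinement for every drift and precision is equivalent to the existence of one hyperbolic sink in their Lie algebra. Generic systems with at least two inputs and two states admit such refinements on every compact workspace, and the exponent of the required amplitude grows only doubly logarithmically with the state dimension.

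Two questions remain open. When $n=d_k-1$, our bounds place the generic exponent between $k$ and $k+1$. We also do not know whether the word "stable" can be removed from Theorem 3.2.
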